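# Distributional Generalization Analysis for Uniformly Stable Algorithms

Claude

*Autonomous unpublished manuscript*

## Abstract

Uniform stability keeps the training mean of a loss close to its test mean, but it has been unclear how well it controls the rest of the distribution. We determine the worst-case expected Wasserstein distance between the training and test distributions of a bounded loss or prediction. For $\gamma$-uniformly stable algorithms and $n$ samples, it is $\Theta(\gamma\log(e/\gamma)+n^{-1/2})$. Existing stability inequalities give $O(\sqrt\gamma+n^{-1/2})$. The upper bound follows from an inequality that treats all bins of a histogram together and pays for stability only once. The lower bound shows that the logarithm is necessary, in contrast to the rate $\gamma+n^{-1/2}$ for the mean. We also prove a high-probability bound, and we obtain the exact rates for outputs of any fixed dimension $d\ge3$ and for the generalization gap of the smooth calibration error.

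## 1 Introduction

A trained model is rarely judged by its average loss alone. Tail risks, margin distributions and calibration errors depend on the whole distribution of its outputs, as does any post-processing step fitted to those outputs. Nakkiran and Bansal [20] introduced the term *distributional generalization* for the agreement of such distributions on training and test data. Kulynych et al. [15] proved a version of it for algorithms that are differentially private or stable in total variation. Carrell et al. [6] observed that the generalization gap of calibration tends to be no larger than that of the error, and they asked for a theoretical account.

Privacy and total variation stability require injected noise. The standard notion that covers deterministic methods, such as regularized risk minimization, is *uniform stability* [4]. Its consequences for the mean are now understood. After a sequence of improvements [9, 10, 5], Nguyen-Cung and Nguyen [21] removed the last factor $\log n$ from the tail bound. To our knowledge, the corresponding question for distributions has remained open:

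> How far apart can the training and test distributions of the output of a $\gamma$-uniformly stable algorithm be?

Applying the results for the mean gives $\sqrt\gamma+n^{-1/2}$ in Wasserstein distance. In the common regime $\gamma\asymp n^{-1/2}$, this is only $n^{-1/4}$.

We show that the answer is $\gamma\log(e/\gamma)+n^{-1/2}$, up to universal constants (Corollary 1). Our starting point is an idea that Futami and Fujisawa [12] developed for the binned calibration error. They control the deviations in all bins with one inequality, so that the dependence of the model on the sample is charged once instead of once per bin. We prove a counterpart for stable algorithms (Theorem 2) and apply it at every bin width (Theorem 3). For scalar outputs we also give a high-probability bound (Theorem 4).

Each bin width contributes $\gamma$ to the upper bound. Our second main result is that these contributions can really add up (Theorem 5). We construct an algorithm that overfits at $\log(1/\gamma)$ scales simultaneously, while its sensitivities at these scales cancel. The same construction determines the worst-case calibration gap (Theorem 6).

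## 2 Preliminaries

Let $S=(Z_1,\dots,Z_n)$ be drawn i.i.d. from a distribution $\mathcal D$ on $\mathcal Z$. Two samples are *neighbors* if they differ in one entry. We write $[n]=\{1,\dots,n\}$ and $\|\cdot\|_p$ for the $L_p$ norm of a random variable. The symbols $\lesssim$, $\gtrsim$, $\asymp$ hide universal constants, or constants depending on $d$ when subscripted. All maps are assumed measurable.

An algorithm maps $S$ to a *score* $\varphi_S:\mathcal Z\to[0,1]^d$, such as a loss or a vector of predictions. For $\gamma\in(0,1]$, it is *$\gamma$-stable* if
$$\|\varphi_S(z)-\varphi_{S'}(z)\|_\infty\le\gamma\qquad\text{for all }z\text{ and all neighbors }S,S'.$$
Randomized algorithms that are stable for each seed are covered by conditioning on the seed. For a real-valued function $\psi_S$ that depends on the sample, let
$$\operatorname{gen}(\psi)=\frac1n\sum_{i=1}^n\psi_S(Z_i)-\mathbb E_{Z\sim\mathcal D}\,\psi_S(Z).$$

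### 2.1 The distributional gap

Let $\hat\mu_S$ be the empirical distribution of $\varphi_S(Z_1),\dots,\varphi_S(Z_n)$. Let $\mu_S$ be the law, given $S$, of $\varphi_S(Z)$ for a fresh $Z\sim\mathcal D$. We study
$$\operatorname{Gap}(\varphi)=W_1(\hat\mu_S,\mu_S)=\sup_g\operatorname{gen}(g\circ\varphi),\qquad \mathcal R_d(n,\gamma)=\sup\mathbb E\operatorname{Gap}(\varphi).\tag{1}$$
The first supremum is over functions that are 1-Lipschitz for $\|\cdot\|_\infty$. The second is over all $\mathcal Z$, $\mathcal D$ and $\gamma$-stable algorithms. When $d=1$, $W_1$ is the $L_1$ distance between distribution functions.

The function $g$ in (1) may depend on $S$ arbitrarily. Thus $\operatorname{Gap}(\varphi)$ bounds the overfitting of any second stage that is trained on the same data and whose loss is 1-Lipschitz in the score. It also controls every risk functional that is Lipschitz in $W_1$. For example, the training and test means of the worst $\alpha$-fraction of losses differ by at most $\operatorname{Gap}(\varphi)/\alpha$, for all $\alpha$ at once.

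### 2.2 Bounds for the mean and their limitation

The best known bound for the mean is the following.

**Theorem 1 (Corollary 1 in [21]).** *If $d=1$ and $\varphi$ is $\gamma$-stable, then $\|\operatorname{gen}(\varphi)\|_p\le33p\gamma+\sqrt{2p/n}$ for every $p\ge2$.*

To apply it to (1), replace each indicator $\mathbb 1\{\varphi\le\tau\}$ by a ramp of width $h$. This changes $W_1$ by $O(h)$, and the ramp is $(\gamma/h)$-stable. Integrating over $\tau$ gives
$$\mathcal R_1(n,\gamma)\lesssim\inf_{h>0}\Big(h+\frac\gamma h\Big)+\frac1{\sqrt n}\asymp\sqrt\gamma+\frac1{\sqrt n}.\tag{2}$$
Viewing the distribution function as an element of $L_2[0,1]$ does not help, since $\tau\mapsto\mathbb 1\{\varphi\le\tau\}$ is only $\sqrt\gamma$-stable in that norm.

### 2.3 Supersamples and the joint treatment of bins

We use the supersample of Steinke and Zakynthinou [24]. Draw $2n$ independent points $z_i^+,z_i^-$ from $\mathcal D$ and an independent uniform $\sigma\in\{\pm1\}^n$. The algorithm is trained on $S_\sigma=(z_i^{\sigma_i})_{i\in[n]}$, and the other $n$ points serve as test data. By Jensen's inequality, replacing $\mathcal D$ by these test data can only increase the moments of $|\operatorname{gen}(\psi)|$ and $\operatorname{Gap}(\varphi)$.

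In this setting, Futami and Fujisawa [12] bound a sum of absolute deviations over $B$ bins by $O(\sqrt{(I+B)/n})$, where $I$ is a conditional mutual information. The point is that $I$ and $B$ add. Stability does not control information, however. If $\mathcal D$ has no atoms, the $\gamma$-stable score $\gamma\mathbb 1\{z\in S\}$ reveals all of $\sigma$. We therefore need another route to additivity.

## 3 Proposed analysis of the distributional gap

We begin with a bound for soft bins $\psi_b$. Each has an envelope $\omega_b$ that records where it can change.

**Theorem 2 (Joint analysis of bins).** *Let $\varepsilon\in(0,1]$ and $\Lambda>0$. For $b\in[B]$, let $\psi_{b,S}:\mathcal Z\to\mathbb R$ and $\omega_{b,S}:\mathcal Z\to(0,1]$ satisfy, pointwise and for all neighbors $S,S'$,*
$$|\psi_{b,S}|\le\omega_{b,S},\qquad|\psi_{b,S'}-\psi_{b,S}|\le\varepsilon\omega_{b,S},\qquad\omega_{b,S'}\le e^\varepsilon\omega_{b,S},\qquad\sum_b\omega_{b,S}\le\Lambda.$$
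*Then*
$$\mathbb E\sum_{b=1}^B|\operatorname{gen}(\psi_b)|\le12\sqrt{\frac{\Lambda B}n}+25\Lambda\varepsilon.\tag{3}$$

*Proof sketch.* We divide the deviation in each bin by the square root of the bin's random mass, as in Pearson's statistic. The normalized deviation has second moment $O(1+\varepsilon^2\,\mathbb E[\text{mass}])$. The masses sum to at most $2n\Lambda$, so one application of Cauchy–Schwarz handles all bins. See Appendix A.1 for the full proof.

**Comparison with existing work:** For $B$ bins of width $1/B$ we have $\varepsilon=B\gamma$. Applying Theorem 1 to each bin gives the stability term $B^2\gamma$. So does combining Theorem 1 with the expansion into $2^B$ sign patterns used in [12]. In (3) this term is $B\gamma$.

Bins of width $h$ enter the Wasserstein distance with weight $h$, so each width now costs only $\gamma$.

**Theorem 3 (Upper bound in expectation).** *Let $r_1(n)=n^{-1/2}$, $r_2(n)=n^{-1/2}\log(en)$, and $r_d(n)=n^{-1/d}$ for $d\ge3$. Then*
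$$\mathcal R_d(n,\gamma)\lesssim_d\gamma\log\frac e\gamma+r_d(n).$$

*Proof sketch.* We expand $g$ in hat functions on dyadic grids and apply Theorem 2 to each grid. We stop when the binning error reaches $\max\{\gamma,n^{-1/d}\}$. See Appendix A.2.

For $d=1$ and $\gamma\asymp n^{-1/2}$, this improves (2) from $n^{-1/4}$ to $n^{-1/2}\log n$. The improvement persists at high confidence.

**Theorem 4 (High-probability bound).** *Let $d=1$, let $\varphi$ be $\gamma$-stable, and let $\delta\in(0,1/e]$. With probability at least $1-\delta$,*
$$\operatorname{Gap}(\varphi)\lesssim\gamma\log\frac e\gamma\,\log\frac1\delta+\sqrt{\frac{\log(1/\delta)}n}.$$

*Proof sketch.* We localize the fixed-point argument of [21]. At a threshold $\tau$, the role of $\gamma n$ is played by a maximal function that counts the scores near $\tau$. Each of its $O(\log(e/\gamma))$ dyadic level sets contributes $\gamma\log(1/\delta)$. See Appendix A.3.

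## 4 Lower bound analysis and the exact rate

### 4.1 Necessity of the logarithm

For the mean, the logarithm in [10, 5] came from a decomposition over scales and turned out to be removable. The logarithm in Theorem 3 is not.

**Theorem 5 (Lower bound).** *For every $n\ge1$ and $\gamma\in(0,1]$, there is a deterministic $\gamma$-stable algorithm with $d=1$ such that, for $\mathcal D$ uniform on $[2n]$,*
$$\mathbb E\operatorname{Gap}(\varphi)\gtrsim\gamma\log\frac e\gamma.$$

*Proof sketch.* Before rescaling, the score is the value of a game on a random tree with $k$ levels. An edge of level $j$ has length about $4^j$. It is available to a random half of the points, with a bias of order $\theta/4^j$ in favor of training points. Each level therefore creates a transport cost of order $\theta$.

Inserting one training point changes the edge lengths along its path by about $\theta/2$ each. These lengths enter the value with alternating signs, so the total change is $O(\theta)$. The transport costs arise at different scales, and they add up to order $k\theta$. We can take $k\asymp\log(1/\gamma)$. See Appendices B.1–B.3.

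**Corollary 1 (Exact rate).** *For all $n\ge1$ and $\gamma\in(0,1]$,*
$$\mathcal R_1(n,\gamma)\asymp\gamma\log\frac e\gamma+\frac1{\sqrt n},\qquad\mathcal R_d(n,\gamma)\asymp_d\gamma\log\frac e\gamma+n^{-1/d}\quad(d\ge3).$$

*Proof.* Theorem 3 gives the upper bounds. Theorem 5, used in one coordinate, gives the first term of the lower bounds. For the second term, take $\varphi_S(z)=z$. A fair coin gives $n^{-1/2}$. The uniform law on $[0,1]^d$ gives $n^{-1/d}$, because at least half of the cube is at distance at least $(2n)^{-1/d}/2$ from any $n$ points. ∎

### 4.2 Generalization analysis of calibration

Let $z=(x,y)$ with $y\in\{0,1\}$, and let $f_S(x)\in[0,1]$ be a $\gamma$-stable predictor. Its *smooth calibration error* [14, 3] under a distribution $P$ is
$$\operatorname{smCE}(f,P)=\sup_g\mathbb E_P\big[g(f(x))(y-f(x))\big],$$
where $g:[0,1]\to[-1,1]$ is 1-Lipschitz. We write $\operatorname{smCE}(f,S)$ when $P$ is the empirical distribution of $S$.

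**Theorem 6 (Calibration gap).** *With the supremum taken over all distributions and $\gamma$-stable predictors,*
$$\sup\mathbb E\big|\operatorname{smCE}(f_S,\mathcal D)-\operatorname{smCE}(f_S,S)\big|\asymp\gamma\log\frac e\gamma+\frac1{\sqrt n}.$$
*Moreover, for every $n$ and every $\gamma$ below a universal constant, some distribution and $\gamma$-stable predictor satisfy*
$$\mathbb E\operatorname{smCE}(f_S,S)\lesssim\gamma+n^{-1/2},\qquad\mathbb E\operatorname{smCE}(f_S,\mathcal D)\gtrsim\gamma\log(e/\gamma).\tag{4}$$

The proof is in Appendix B.4. By Theorem 1, every fixed bounded Lipschitz loss of $f_S$ generalizes at rate $\gamma+n^{-1/2}$. Theorem 6 thus gives a worst-case counterpart, for stable algorithms and smooth calibration, of the observation in [6]. Calibration generalizes as well as the loss does, up to a logarithmic factor that cannot be removed.

## 5 Related work

The stability results in [4, 9, 10, 5, 21] concern means. Lower bounds for the mean are given by Liu and Lu [19] and Dewasurendra [7], and Hilbert-valued means are studied in [22]. Kulynych et al. [15] compare the training and test laws after averaging over $S$. We compare them for the realized sample, which is what a test function chosen after training requires. Stability is also used to control the coverage of prediction intervals built from residuals [23, 18]. Futami and Nitanda [13] bound the smooth calibration gap through the complexity of a function class.

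Our proofs borrow several tools besides the joint treatment of bins [12]. The covariance computation in Appendix A.1 is a weighted form of the second-moment argument in [9]. Dyadic decompositions of $W_1$ are classical [8, 11]. The count of fixed points in Lemma 1 is due to [21], and we add its localization by a maximal function. The tilting of a Poisson process in Lemma 2 is the mechanism behind the Poisson functional representation [17]. A related use of ramps over many random features appears in [7]. The use of a fractional moment in Lemma 3 is in the spirit of [1].

## 6 Conclusion and limitations

We determined the worst-case expected distributional gap of uniformly stable algorithms in every fixed dimension other than two, as well as their worst-case smooth calibration gap. For $d=2$, our upper bound exceeds the lower bound from Theorem 5 and [2] by a factor of at most order $\sqrt{\log n}$. Our constants grow quickly with $d$. We do not know whether the product of logarithms in Theorem 4 can be replaced by their sum. The results do not cover algorithms that are stable only on average over their seed. Finally, the algorithm of Theorem 5 is artificial, and particular methods may avoid the logarithm.

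## References

[1] M. Aizenman and S. Molchanov. Localization at large disorder and at extreme energies: an elementary derivation. *Comm. Math. Phys.*, 1993.

[2] M. Ajtai, J. Komlós, and G. Tusnády. On optimal matchings. *Combinatorica*, 1984.

[3] J. Błasiok, P. Gopalan, L. Hu, and P. Nakkiran. A unifying theory of distance from calibration. *STOC*, 2023.

[4] O. Bousquet and A. Elisseeff. Stability and generalization. *JMLR*, 2002.

[5] O. Bousquet, Y. Klochkov, and N. Zhivotovskiy. Sharper bounds for uniformly stable algorithms. *COLT*, 2020.

[6] A. M. Carrell, N. Mallinar, J. Lucas, and P. Nakkiran. The calibration generalization gap. arXiv:2210.01964.

[7] P. Dewasurendra. The sharp tail of uniform stability. arXiv:2608.24098.

[8] R. M. Dudley. The speed of mean Glivenko–Cantelli convergence. *Ann. Math. Statist.*, 1969.

[9] V. Feldman and J. Vondrák. Generalization bounds for uniformly stable algorithms. *NeurIPS*, 2018.

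[10] V. Feldman and J. Vondrák. High probability generalization bounds for uniformly stable algorithms with nearly optimal rate. *COLT*, 2019.

[11] N. Fournier and A. Guillin. On the rate of convergence in Wasserstein distance of the empirical measure. *Probab. Theory Relat. Fields*, 2015.

[12] F. Futami and M. Fujisawa. Information-theoretic generalization analysis for expected calibration error. *NeurIPS*, 2024.

[13] F. Futami and A. Nitanda. Smooth calibration error: uniform convergence and functional gradient analysis. Preprint, 2025.

[14] S. Kakade and D. Foster. Deterministic calibration and Nash equilibrium. *J. Comput. Syst. Sci.*, 2008.

[15] B. Kulynych, Y.-Y. Yang, Y. Yu, J. Błasiok, and P. Nakkiran. What you see is what you get: principled deep learning via distributional generalization. *NeurIPS*, 2022.

[16] G. Last and M. Penrose. *Lectures on the Poisson Process*. Cambridge University Press, 2017.

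[17] C. T. Li and A. El Gamal. Strong functional representation lemma and applications to coding theorems. *IEEE Trans. Inf. Theory*, 2018.

[18] R. Liang and R. F. Barber. Algorithmic stability implies training-conditional coverage for distribution-free prediction methods. arXiv:2311.04295.

[19] Q. Liu and Z. Lu. A tight lower bound for uniformly stable algorithms. Preprint, 2020.

[20] P. Nakkiran and Y. Bansal. Distributional generalization: a new kind of generalization. arXiv:2009.08092.

[21] T. Nguyen-Cung and B. T. Nguyen. Logarithmic-free moment and generalization bounds for uniformly stable algorithms. arXiv:2608.09870.

[22] T. Nguyen-Cung and B. T. Nguyen. Algorithmic stability I: concentration in Hilbert space. arXiv:2611.39677.

[23] L. Steinberger and H. Leeb. Conditional predictive inference for stable algorithms. *Ann. Statist.*, 2023.

[24] T. Steinke and L. Zakynthinou. Reasoning about generalization via conditional mutual information. *COLT*, 2020.

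## Appendix A: Proofs of Section 3

### A.1 Proof of Theorem 2

Fix the supersample and a bin $b$, and take expectations over $\sigma$. Define
$$a_i=\psi_{b,S_\sigma}(z_i^+)-\psi_{b,S_\sigma}(z_i^-),\qquad w_i=\omega_{b,S_\sigma}(z_i^+)+\omega_{b,S_\sigma}(z_i^-),$$
$$\Delta_b=\sum_i\sigma_ia_i,\qquad\Omega_b=\sum_iw_i,\qquad h_i=\frac{a_i}{\sqrt{\Omega_b}},\qquad r_i=\frac{w_i}{\sqrt{\Omega_b}}.$$
By Section 2.3, it suffices to bound $\frac1n\mathbb E\sum_b|\Delta_b|$. We have $|h_i|\le r_i$ and $\sum_ir_i=\sqrt{\Omega_b}$. Since $w_i\le2$, we also have $\sum_ir_i^2\le2$.

Let a prime denote the value after flipping any one sign. The hypotheses give $r_i'\le e^{3\varepsilon/2}r_i\le5r_i$ and
$$|h_i'-h_i|\le\big(\varepsilon e^{\varepsilon/2}+e^{\varepsilon/2}-1\big)r_i\le3\varepsilon r_i.$$
Let $\bar h_i$ be $h_i$ evaluated with $\sigma_i$ set to $+1$. Write $\partial_jf=(f|_{\sigma_j=1}-f|_{\sigma_j=-1})/2$. Then, pointwise in $\sigma$,
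$$|\bar h_i-h_i|\le3\varepsilon r_i,\qquad|\bar h_i|\le4r_i,\qquad|\partial_j\bar h_i|\le8\varepsilon r_i.$$

Because $\bar h_i$ does not depend on $\sigma_i$, for $i\ne j$ we have
$$\mathbb E[\sigma_i\sigma_j\bar h_i\bar h_j]=\mathbb E[\partial_i\partial_j(\bar h_i\bar h_j)]=\mathbb E[\partial_j\bar h_i\,\partial_i\bar h_j]\le64\varepsilon^2\,\mathbb E[r_ir_j].$$
Hence $\mathbb E(\sum_i\sigma_i\bar h_i)^2\le32+64\varepsilon^2\mathbb E\Omega_b$. Using $\sum_i|\bar h_i-h_i|\le3\varepsilon\sqrt{\Omega_b}$, we obtain
$$\mathbb E\frac{\Delta_b^2}{\Omega_b}=\mathbb E\Big(\sum_i\sigma_ih_i\Big)^2\le64+146\varepsilon^2\,\mathbb E\Omega_b.$$
Finally, $\sum_b\Omega_b\le2n\Lambda$, so Cauchy–Schwarz gives
$$\mathbb E\sum_b|\Delta_b|\le\sqrt{2n\Lambda}\,\sqrt{64B+292\varepsilon^2n\Lambda}\le12\sqrt{n\Lambda B}+25n\Lambda\varepsilon.\qquad∎$$

### A.2 Proof of Theorem 3

For $j\ge0$, let $\Gamma_j=(2^{-j}\mathbb Z\cap[0,1])^d$, so $|\Gamma_j|\le2^{d(j+1)}$. For $c\in\Gamma_j$, let $T_{j,c}(x)=\prod_{l=1}^d(1-2^j|x_l-c_l|)_+$.

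Let $g$ be 1-Lipschitz with $g(0)=0$. Put $g_j=\sum_{c\in\Gamma_j}g(c)T_{j,c}$ and $g_{-1}=0$. Then $\sup|g-g_j|\le2^{-j}$. The spans of the hat functions are nested, so
$$g_j-g_{j-1}=\sum_{c\in\Gamma_j}\big(g(c)-g_{j-1}(c)\big)T_{j,c},$$
with coefficients of absolute value at most $2^{1-j}$. For every $J\ge0$, it follows that
$$\operatorname{Gap}(\varphi)\le2^{1-J}+\sum_{j=0}^J2^{1-j}\sum_{c\in\Gamma_j}|\operatorname{gen}(T_{j,c}\circ\varphi)|.$$

Suppose $2^J\gamma\le1$. At level $j\le J$, take
$$\varepsilon=2^j\gamma,\qquad\psi_{c,S}=\frac{T_{j,c}\circ\varphi_S}{de^2},\qquad\omega_{c,S}=\exp\big(-2^j\|\varphi_S-c\|_\infty\big).$$
If $\psi_{c,S}(z)$ or $\psi_{c,S'}(z)$ is nonzero, then $\|\varphi_S(z)-c\|_\infty\le2^{1-j}$, and so $\omega_{c,S}(z)\ge e^{-2}$. Also, $T_{j,c}$ is $d2^j$-Lipschitz. These facts give the first two hypotheses of Theorem 2. The third follows from stability. The fourth holds with $\Lambda=\sup_x\sum_{m\in\mathbb Z^d}e^{-\|x-m\|_\infty}<\infty$. Therefore
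$$\mathbb E\operatorname{Gap}(\varphi)\lesssim_d2^{-J}+(J+1)\gamma+\frac1{\sqrt n}\sum_{j=0}^J2^{j(d/2-1)}.$$
Taking the largest $J$ with $2^J\le\min\{1/\gamma,n^{1/d}\}$ proves the claim. ∎

### A.3 Proof of Theorem 4

Fix the supersample. Let $s_i^\pm(\sigma)$ be the score of $z_i^\pm$ after training on $S_\sigma$ with $\sigma_i$ set to $+1$. It does not depend on $\sigma_i$, changes by at most $\gamma$ per flip, and is within $\gamma$ of $\varphi_{S_\sigma}(z_i^\pm)$. For $\tau\in[0,1]$, define
$$a_i(\sigma)=\mathbb 1\{s_i^+\le\tau\}-\mathbb 1\{s_i^-\le\tau\},\qquad\Delta_\tau=\sum_i\sigma_ia_i(\sigma).$$
The Wasserstein distance between the training and test scores is at most
$$2\gamma+\frac1n\int_0^1|\Delta_\tau|\,d\tau.\tag{5}$$

For an integer $r\ge1$, let $n_i(r)$ be the number of the two scores $s_i^\pm(\sigma)$ that lie in $[\tau-r\gamma,\tau+r\gamma]$. Define the maximal function
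$$M_\tau(\sigma)=12\max_{r\ge1}\frac1r\sum_in_i(r)\le24n.$$
If $M_\tau>y$, some interval centered at $\tau$ has length at most $24\gamma/y$ times the number of scores it contains. There are $2n$ scores, so the Vitali covering lemma gives, for every $\sigma$,
$$\operatorname{Leb}\{\tau:M_\tau>y\}\le240\gamma n/y.\tag{6}$$

**Lemma 1.** *For every $\tau$ and $\lambda\ge2$,*
$$\mathbb E_\sigma\Big[\mathbb 1\{M_\tau\le\lambda\}\Big(\cosh\frac{\Delta_\tau}\lambda-1\Big)\Big]\le\frac43\Big(e^{n/\lambda^2}-1+\mathbb E_\sigma\min\Big\{1,\frac{M_\tau^2}{\lambda^2}\Big\}\Big).$$

*Proof.* Let $t=\pm1/\lambda$, and let $\xi_1,\dots,\xi_n$ be independent and uniform on $[-1,1]$. Call $\sigma$ *fixed* if $\sigma_i(ta_i(\sigma)-\xi_i)>0$ for all $i$. This event has probability $2^{-n}L_t(\sigma)$, where $L_t=\prod_i(1+t\sigma_ia_i)$. Conditionally on it, the $\xi_i$ are independent and uniform on intervals of length at least $1/2$.

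Let $\sigma'$ differ from $\sigma$ on a set $D$ of size $r$. If both are fixed, then $\xi_i$ lies between $ta_i(\sigma)$ and $ta_i(\sigma')$ for each $i\in D$. Since $|a_i(\sigma)-a_i(\sigma')|\le n_i(r)$, this has conditional probability at most $\prod_{i\in D}(2n_i(r)/\lambda)$. For $r=1$ the probability is zero, because $a_i$ does not depend on $\sigma_i$. If $M_\tau(\sigma)\le\lambda$, the conditional expected number of other fixed points is therefore at most
$$\sum_{r\ge2}\frac1{r!}\Big(\frac2\lambda\sum_in_i(r)\Big)^r\le\sum_{r\ge2}\Big(\frac{eM_\tau}{6\lambda}\Big)^r\le\frac{M_\tau^2}{2\lambda^2}.$$

Let $N$ count the fixed $\sigma$ with $M_\tau(\sigma)\le\lambda$. Taking expectations in $N\le1+N(N-1)/2$ yields
$$\mathbb E_\sigma[\chi L_t]\le1,\qquad\text{where }\chi=\mathbb 1\{M_\tau\le\lambda\}\Big(1-\frac{M_\tau^2}{4\lambda^2}\Big).$$
Since $\log(1+x)\ge x-x^2$ for $|x|\le1/2$, we have $L_t\ge\exp(t\Delta_\tau-n/\lambda^2)$. Averaging over the sign of $t$ gives $\mathbb E_\sigma[\chi\cosh(\Delta_\tau/\lambda)]\le e^{n/\lambda^2}$. Subtract $\mathbb E_\sigma\chi$, and use $\chi\ge\frac34\mathbb 1\{M_\tau\le\lambda\}$ and $1-\chi\le\min\{1,M_\tau^2/\lambda^2\}$. ∎

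Let $p$ be even with $2\le p\le n$, and put $\lambda_j=2^j(\gamma n+2\sqrt{n/p})$ for $j\ge0$. Then $\lambda_j\ge2$ and $n/\lambda_j^2\le p/4$. By (6), $\int_0^1\min\{1,M_\tau^2/\lambda^2\}\,d\tau\le480\gamma n/\lambda$. Since $x^p\le p!(\cosh x-1)$, Lemma 1 gives, for a universal $C$,
$$\mathbb E_\sigma\int_0^1\mathbb 1\{M_\tau\le\lambda_j\}|\Delta_\tau|^p\,d\tau\le(Cp\lambda_j)^p\Big(\frac{\gamma n}{\lambda_j}+\frac n{\lambda_j^2}\Big).\tag{7}$$

Let $I_0$ be the integral of $|\Delta_\tau|$ over $\{M_\tau\le\lambda_0\}$. For $j\ge1$, let $I_j$ be its integral over $\{\lambda_{j-1}<M_\tau\le\lambda_j\}$. Only $j\le\lceil\log_2(24/\gamma)\rceil$ can contribute. Hölder's inequality and (7) give $\|I_0\|_p\lesssim p\lambda_0\lesssim p\gamma n+\sqrt{np}$.

For $j\ge1$, the domain of $I_j$ has measure at most $480\gamma n/\lambda_j$ by (6). Hölder's inequality and (7) now give
$$\|I_j\|_p\lesssim p\gamma n\Big(1+\frac1{\gamma\lambda_j}\Big)^{1/p}\le p\gamma n+\frac n{\lambda_j}.$$
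We sum over $j$, using $\sum_{j\ge1}n/\lambda_j\le\sqrt{np}$. By (5) and Section 2.3,
$$\|\operatorname{Gap}(\varphi)\|_p\lesssim p\gamma\log(e/\gamma)+\sqrt{p/n}.$$
This also holds for $p>n$, since $\operatorname{Gap}(\varphi)\le1$. Markov's inequality with the smallest even $p\ge\log(1/\delta)$ completes the proof. ∎

## Appendix B: Proofs of Section 4

Throughout this appendix,
$$\kappa=\frac1{32},\qquad\ell_j=4^j,\qquad p_j(\theta)=\frac{e^{\theta/\ell_j}}{1+e^{\theta/\ell_j}}\quad(0\le\theta\le1),$$
and $\zeta$ denotes an independent exponential variable with mean 1.

Define random finite rooted trees as follows. The tree $\mathcal T_0$ is a single vertex. The root of $\mathcal T_k$ has a Poisson$(\kappa)$ number of edges of *level* $j$, for each $j\in[k]$. Each such edge has length distributed as $\ell_j\zeta$ and leads to a copy of $\mathcal T_{j-1}$. All these choices are independent.

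Given the tree, declare each edge of level $j$ *open* independently with probability $p_j(\theta)$. Define the value recursively by
$$V=\max\Big\{0,\ \max_{e\text{ open at the root}}(x_e-V_e)\Big\},$$
where $x_e$ is the length of $e$ and $V_e$ is the value of its subtree. Conditionally on $\mathcal T_k$, let $F_k^\theta$ be the distribution function of $V$, and let $\nu_k^\theta$ be the law of $1-e^{-V/\ell_{k+1}}$.

### B.1 A stable realization of the tree

**Lemma 2.** *For every finite set $\mathcal X$, $k\ge0$ and $\theta\in(0,1]$, there is a random function $\Phi(Q,x)\ge0$ of $Q\subseteq\mathcal X$ and $x\in\mathcal X$ with the following properties.*

*(i) Almost surely, inserting at most one element into $Q$ and deleting at most one changes each $\Phi(Q,x)$ by at most $2\theta$.*

*(ii) For each fixed $Q$, there is a copy of $\mathcal T_k$ given which the variables $\Phi(Q,x)$, $x\in\mathcal X$, are independent. Their distribution function is $F_k^\theta$ for $x\in Q$ and $F_k^0$ for $x\notin Q$.*

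*Proof.* Put
$$b_j=\ell_j\log\frac{1+e^{\theta/\ell_j}}2=\frac\theta2+\eta_j,\qquad0\le\eta_j=\ell_j\log\cosh\frac\theta{2\ell_j}\le\frac{\theta^2}{8\ell_j},$$
and let $H_k=\sum_{j=1}^k\eta_j\le\theta/24$.

We define $\Phi=\Phi_k^{\mathcal X}$ recursively, starting from $\Phi_0^{\mathcal X}=0$. For each $j\in[k]$, take an independent Poisson process of pairs $(\xi,A)\in\mathbb R\times2^{\mathcal X}$ with intensity $\kappa e^{-\xi}d\xi\otimes\operatorname{Unif}(2^{\mathcal X})$. Attach to each pair its own independent copy of $\Phi_{j-1}^A$. Set
$$L(Q)=\ell_j\xi+\theta|Q\cap A|-b_j|Q|,$$
$$\Phi_k^{\mathcal X}(Q,x)=\max\Big\{0,\ \sup_{(j,\xi,A):\,x\in A}\big[L(Q)-\Phi_{j-1}^A(Q\cap A,x)\big]\Big\}.\tag{8}$$
Only pairs with $L(Q)>0$ matter, and almost surely there are finitely many.

(i) We claim by induction that inserting a new element $s$ changes $\Phi_k^{\mathcal X}$ by an amount in $[-\theta/2-H_k,\ \theta+H_k]$. If $s\notin A$, the bracket in (8) changes by $-\theta/2-\eta_j$. If $s\in A$, it changes by $\theta/2-\eta_j$ minus the change in $\Phi_{j-1}^A$. By induction, this lies in $[-\theta/2-H_j,\ \theta+H_j]$.

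Every term of the maximum, including 0, thus changes by an amount in the claimed interval, and so does the maximum. A deletion gives the reflected interval. The total change is therefore at most $3\theta/2+2H_k\le2\theta$.

(ii) Fix $Q$. By the mapping theorem [16], the pairs $(L(Q),A)$ of level $j$ form a Poisson process with intensity
$$\frac\kappa{\ell_j}e^{-u/\ell_j}du\ \otimes\ 2^{-|\mathcal X\setminus Q|}\,p_j(\theta)^{|Q\cap A|}\big(1-p_j(\theta)\big)^{|Q\setminus A|}.$$
So the positive values of $L(Q)$ are distributed as the level-$j$ edge lengths at the root of $\mathcal T_k$. Independently of these lengths, each $x$ belongs to each $A$ independently. The probability is $p_j(\theta)$ if $x\in Q$ and $p_j(0)=1/2$ otherwise.

By induction, each $\Phi_{j-1}^A(Q\cap A,\cdot)$ comes with a copy of $\mathcal T_{j-1}$, which we attach to its edge. The conditional law of this subtree does not depend on $A$, so the assembled tree is independent of the sets $A$. Regard an edge as open for $x$ when $x\in A$. Then (8) is the recursion for $V$, and its inputs are conditionally independent across $x$ given the tree. ∎

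### B.2 The transport cost grows linearly with the number of levels

**Lemma 3.** *There is a universal $c>0$ such that, for every $k\ge0$ and $\theta=16^{-(k+1)}$,*
$$\mathbb E\,W_1(\nu_k^\theta,\nu_k^0)\ge(ck-1)\frac\theta{\ell_{k+1}}.$$

*Proof.* Until the last step, $\theta$ is a variable. Define
$$Y_j(\theta)=F_{j-1}^\theta(\ell_j\zeta),\qquad U_j(\theta)=1-p_j(\theta)Y_j(\theta).$$
A change of variables gives
$$\mathbb E\,W_1(\nu_k^\theta,\nu_k^0)=\mathbb E|Y_{k+1}(\theta)-Y_{k+1}(0)|.\tag{9}$$
A dot denotes the derivative at $\theta=0$, and an omitted argument means $\theta=0$. In particular,
$$\dot U_j=-\frac{Y_j}{4\ell_j}-\frac{\dot Y_j}2.\tag{10}$$
These derivatives are bounded by the number of vertices of the tree, which is square integrable by Step 5.

**Step 1: a product formula.** Fix $u\ge0$. We have $V\le u$ exactly when every open root edge with $x_e>u$ has $V_e\ge x_e-u$. The number of level-$j$ root edges longer than $u$ is Poisson with mean
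$$m_j(u)=\kappa e^{-u/\ell_j}.$$
Their overshoots $x_e-u$ are independent copies of $\ell_j\zeta$. Almost surely, no overshoot equals one of the finitely many possible values of its subtree.

Hence $F_k^\theta(u)$, as a random function of $\theta$, is a product of independent factors. For each $j\in[k]$ it contains a Poisson$(m_j(u))$ number of copies of $U_j(\theta)$. With $q_j=\mathbb EY_j/2$, it follows that
$$G_k(u):=\mathbb EF_k^0(u)=\exp\Big(-\sum_{j=1}^kq_jm_j(u)\Big).$$
We have $\mathbb E\,m_i(\ell_j\zeta)\le\kappa\ell_i/\ell_j$. So the product that represents $Y_j$ is empty with probability at least $1-\kappa/3$. In particular, $1/4\le q_j\le1/2$.

**Step 2: a half moment.** Let $s_j=\mathbb E|\dot U_j|^{1/2}$. All factors lie in $[0,1]$. By (10), the product rule and subadditivity of the square root,
$$s_j\le\frac12\ell_j^{-1/2}+\kappa\sum_{i<j}\frac{\ell_i}{\ell_j}s_i.$$
Since $\sum_{i<j}\ell_i^{1/2}\le\ell_j^{1/2}$, induction gives $s_j\le\ell_j^{-1/2}$. Using $m_j(u)\le\kappa$, we get
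$$\Big(\sum_{j=1}^km_j(u)s_j\Big)^2\le\kappa\sum_{i=1}^k\frac{m_i(u)}{\ell_i}\Big(1+2\sum_{j>i}2^{i-j}\Big)\le3\kappa\sum_{i=1}^k\frac{m_i(u)}{\ell_i}.\tag{11}$$

**Step 3: there is little cancellation.** For finitely many real numbers $t_e$, separating the one of largest modulus shows that
$$\Big|\sum_et_e\Big|\ge\sum_e|t_e|-\sum_{e\ne e'}|t_et_{e'}|^{1/2},$$
where the last sum is over ordered pairs. Apply this to $\dot F_k(u)=\sum_et_e$, where $e$ indexes the factors and $t_e=\dot U_e\prod_{e'\ne e}U_{e'}$. Note that
$$|t_et_{e'}|^{1/2}\le|\dot U_e\dot U_{e'}|^{1/2}\prod_{e''\ne e,e'}U_{e''}.$$
By the Mecke formula [16], in the expectation of a sum over one or two distinct points of a Poisson process, the remaining points act as an independent copy of the process. With $\beta_j=\mathbb E|\dot U_j|$ and (11), we obtain
$$\mathbb E|\dot F_k(u)|\ge G_k(u)\Big[\sum_{j=1}^km_j(u)\beta_j-\Big(\sum_{j=1}^km_j(u)s_j\Big)^2\Big]\ge\sum_{j=1}^kv_j\rho_{k,j}(u),\tag{12}$$
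where
$$v_j=\frac{\ell_j\beta_j-3\kappa}{q_j},\qquad\rho_{k,j}(u)=\frac{q_jm_j(u)}{\ell_j}G_k(u).$$

**Step 4: a renewal inequality.** Put $v_0=0$ and
$$\pi_{k,0}=\frac{G_k(0)}{2q_{k+1}},\qquad\pi_{k,j}=\frac1{2q_{k+1}}\int_0^\infty e^{-u/\ell_{k+1}}\rho_{k,j}(u)\,du\quad(j\in[k]).$$
We have $\sum_j\rho_{k,j}=G_k'$ and $2q_{k+1}=\mathbb EG_k(\ell_{k+1}\zeta)$. Integration by parts therefore gives $\sum_{j=0}^k\pi_{k,j}=1$. Integrating (12) yields
$$\ell_{k+1}\mathbb E|\dot Y_{k+1}|\ge2q_{k+1}\sum_{j=0}^k\pi_{k,j}v_j.\tag{13}$$

When the product for $Y_{k+1}$ is empty, $Y_{k+1}=1$ and $\dot Y_{k+1}=0$. On that event, (10) gives $|\dot U_{k+1}|=|\dot Y_{k+1}|/2+1/(4\ell_{k+1})$. In all cases, $|\dot U_{k+1}|\ge|\dot Y_{k+1}|/2-1/(4\ell_{k+1})$. Hence
$$\ell_{k+1}\beta_{k+1}\ge\frac12\ell_{k+1}\mathbb E|\dot Y_{k+1}|+\frac14-\frac\kappa6.$$
Since $1/4-\kappa/6-3\kappa\ge1/8$ and $q_{k+1}\le1/2$, combining this with (13) gives
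$$v_{k+1}\ge\frac14+\sum_{j=0}^k\pi_{k,j}v_j.\tag{14}$$

The weights concentrate near $j=k$. For $j\in[k]$, the inequalities $q_i\ge1/4$ and $e^{-x}\ge1-x$ imply
$$G_k(\ell_j\zeta)\le\exp\Big(-\frac\kappa4\sum_{i=j+1}^ke^{-\zeta\ell_j/\ell_i}\Big)\le e^{-\kappa(k-j)/4}\,e^{\kappa\zeta/12}.$$
Also, $\int_0^\infty\rho_{k,j}=\kappa q_j\mathbb EG_k(\ell_j\zeta)$ and $G_k(0)\le e^{-\kappa k/4}$. Thus $\pi_{k,j}\le2e^{-\kappa(k-j)/4}$ for $0\le j\le k$. Consequently, $\sum_j\pi_{k,j}(k+1-j)\le C_0$ for a universal $C_0$.

Induction in (14) now gives $v_j\ge j/(4C_0)$ for all $j$. By (13),
$$\ell_{k+1}\mathbb E|\dot Y_{k+1}|\ge\frac k{8C_0}-\frac18.\tag{15}$$

**Step 5: the Taylor remainder.** Let $N_k$ be the number of vertices of $\mathcal T_k$. It is distributed as a sum of $1+\operatorname{Poisson}(\kappa)$ independent copies of $N_{k-1}$. Hence $\|N_k\|_2\le2\|N_{k-1}\|_2$, and $\mathbb EN_k^2\le4^k$.

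Given the tree and $\zeta$, the probability $Y_{k+1}(\theta)$ is multilinear in the opening probabilities of the edges. Its first partial derivatives are bounded by 1 in absolute value, and its mixed second derivatives by 2. Since $|p_j'|,|p_j''|\le1$, we get $|Y_{k+1}''(\theta)|\le2N_k^2$. For $\theta=16^{-(k+1)}$,
$$\mathbb E|Y_{k+1}(\theta)-Y_{k+1}(0)|\ge\theta\,\mathbb E|\dot Y_{k+1}|-\theta^24^k=\theta\,\mathbb E|\dot Y_{k+1}|-\frac\theta{4\ell_{k+1}}.$$
Together with (9) and (15), this proves the lemma. ∎

### B.3 Proof of Theorem 5

A $\gamma$-stable algorithm is also stable with any larger parameter. So we may assume that $\gamma$ is below a small universal constant. Choose the smallest $k$ with $2\cdot64^{-(k+1)}\le\gamma$, and let $\theta=16^{-(k+1)}$. Then $\gamma/64<2\theta/\ell_{k+1}\le\gamma$ and $k\asymp\log(e/\gamma)$. Lemma 3 gives
$$\mathbb E\,W_1(\nu_k^\theta,\nu_k^0)\gtrsim\gamma\log(e/\gamma).\tag{16}$$

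Apply Lemma 2 with $\mathcal X=[2n]$. Let $Q$ be the set of distinct entries of $S$, and define
$$\varphi_S(x)=1-\exp\big(-\Phi(Q,x)/\ell_{k+1}\big).\tag{17}$$
By Lemma 2(i), almost every realization of $\Phi$ gives a $\gamma$-stable algorithm.

Fix $S$ and condition on the tree from Lemma 2(ii). The conditional mean of the signed measure $\hat\mu_S-\mu_S$ is
$$\Big(1-\frac{|Q|}{2n}\Big)(\nu_k^\theta-\nu_k^0).$$
Since $|Q|\le n$, Jensen's inequality gives $\mathbb E_\Phi\operatorname{Gap}(\varphi)\ge\frac12\mathbb E\,W_1(\nu_k^\theta,\nu_k^0)$ for every $S$. We average over $S$ and use (16). By Fubini's theorem, some stable realization of $\Phi$ attains at least this average. ∎

### B.4 Proof of Theorem 6

**Upper bound.** The score $\varphi_S(x,y)=(f_S(x)+2y)/3$ is $\gamma$-stable and determines $(f_S(x),y)$. For each admissible $g$, the quantity $g(f)(y-f)$ is a 6-Lipschitz function of this score on $[0,\frac13]\cup[\frac23,1]$. The calibration gap is therefore at most $6\operatorname{Gap}(\varphi)$, and Theorem 3 applies.

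**The predictor in (4).** Let $\mathcal X$ be the disjoint union of sets $\mathcal X_0,\mathcal X_1$ of size $2n$ each. Draw $x$ uniformly, and give it the label $y$ if $x\in\mathcal X_y$. Write $S=((x_i,y_i))_{i\in[n]}$.

Choose $k$ and $\theta$ as in Appendix B.3, with $\sqrt\gamma$ in place of $\gamma$. Define $\varphi_S$ by (17), now with $Q=\mathcal X_0\cup\{x_1,\dots,x_n\}$. Let $\bar\varphi_S$ be its average over $\mathcal X$, and put
$$f_S=\frac12+\frac{\sqrt\gamma}2(\varphi_S-\bar\varphi_S).$$
This predictor is $\gamma$-stable, has test mean $1/2$, and satisfies $|f_S-1/2|\le\sqrt\gamma/2$. Until the last paragraph, expectations include $\Phi$.

**Training error.** Let $\bar y$ and $\bar f$ be the training means of the label and of $f_S$. Split $y-f=(y-\frac12)+(\frac12-f)$. In the first part, write $g\circ f_S$ as a bounded 1-Lipschitz function of $\varphi_S$ and integrate by parts. In the second, compare $g(f)$ with $g(\frac12)$. This gives
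$$\operatorname{smCE}(f_S,S)\le\big|\bar y-\tfrac12\big|+\int_0^1\Big|\frac1n\sum_i\big(y_i-\tfrac12\big)\mathbb 1\{\varphi_S(x_i)\le\tau\}\Big|\,d\tau+\big|\bar f-\tfrac12\big|+\frac\gamma4.$$
All training points lie in $Q$. Given $S$ and the tree, the average inside the integral therefore has mean $(\bar y-\frac12)\nu_k^\theta([0,\tau])$. Its conditional variance is at most $n^{-2}|\{(i,i'):x_i=x_{i'}\}|$, which has expectation at most $2/n$. Finally, $\bar f-\frac12=\operatorname{gen}(f)$ is controlled by Theorem 1. Hence $\mathbb E\operatorname{smCE}(f_S,S)\lesssim\gamma+n^{-1/2}$.

**Test error.** Given $S$ and the tree, let $W=W_1(\nu_k^\theta,\nu_k^0)$. Choose a 1-Lipschitz $g_0$ on $[0,1]$ with $\int g_0\,d\nu_k^\theta=0$ and $\int g_0\,d\nu_k^0=W$. Then $|g_0|\le1$. Extend $g_0$ to $\mathbb R$ by its boundary values, and set
$$g(t)=\frac{\sqrt\gamma}2\,g_0\Big(\bar\varphi_S+\frac{2t-1}{\sqrt\gamma}\Big).$$
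This function is admissible, so
$$\operatorname{smCE}(f_S,\mathcal D)\ge\frac{\sqrt\gamma}2\,\mathbb E_{\mathcal D}\big[(y-\tfrac12)g_0(\varphi_S(x))\big]-\frac\gamma4.$$
The points outside $Q$ have label 1 and total mass at least $1/4$. By Lemma 2(ii), the $\mathcal D$-expectation on the right has conditional mean at least $W/8$. Applying (16) with $\sqrt\gamma$ gives, for small $\gamma$,
$$\mathbb E\operatorname{smCE}(f_S,\mathcal D)\ge\frac{\sqrt\gamma}{16}\,\mathbb EW-\frac\gamma4\gtrsim\gamma\log(e/\gamma).$$

**Conclusion.** This proves (4) for a randomized predictor that is stable for each seed $\Phi$. Subtracting the two estimates and fixing a suitable seed gives a deterministic predictor whose expected gap is at least $c\gamma\log(e/\gamma)-C(\gamma+n^{-1/2})$. The constant predictor $1/2$ with fair labels has expected gap $\mathbb E|\bar y-\frac12|\asymp n^{-1/2}$. For small $\gamma$, the larger of these two bounds is at least a constant multiple of $\gamma\log(e/\gamma)+n^{-1/2}$. The remaining values of $\gamma$ follow by monotonicity. ∎
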